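# Nash's Theorem for Spohnian Lotteries Holds for Two Players and Fails for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study finite games in which mixed strategies are Spohnian disbelief functions and players maximize the qualitative expected utility of Giang and Shenoy. We show that every two-player game has an equilibrium, and we find one in strongly polynomial time. With three players, existence fails and is NP-complete to decide, although it is restored when all utilities are even. With $N$ players, some profile leaves nobody a gain of more than $N-2$ from deviating, and there are games in which every profile leaves somebody a gain of at least $N/2-o(N)$.

## 1 Introduction

The goal of this paper is to find out whether the qualitative linear utility theory of Giang and Shenoy [9] supports an equilibrium theory of games.

Von Neumann and Morgenstern introduced expected utility in order to evaluate mixed strategies, and Nash [12] showed that every finite game then has an equilibrium. Giang and Shenoy rebuilt the utility theory with Spohn's degrees of disbelief [16] in place of probabilities. Their theory therefore has its own mixed strategies. A strategy says how firmly each action of a player is disbelieved, and a profile of independent strategies is a Spohnian lottery.

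Two features of [9] make the existence of equilibria a real question. Degrees of disbelief are integers, so fixed-point theorems do not apply directly. The utility function is also unique, so we cannot refine the scale by changing the unit. We show that the answer depends on the number of players, and we determine how badly existence can fail, up to an asymptotic factor of two.

The paper is organized as follows. In Section 2, we recall qualitative expected utility. In Section 3, we define Spohnian games and settle the existence and computation of their equilibria. In Section 4, we compare integer degrees with real ones. In Section 5, we discuss related work, and in Section 6, we conclude.

## 2 Disbelief Functions and Qualitative Utility

A *disbelief potential* on a finite set assigns to each element a *degree* in $\{0,1,2,\ldots\}\cup\{\infty\}$, with at least one degree equal to $0$. The joint potential of independent variables is the sum of their potentials.

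In [9], a utility is a pair $(a,b)$ of degrees with $\min(a,b)=0$, identified with $b-a\in\mathbb Z\cup\{\pm\infty\}$. Thus the number $v$ corresponds to $(v^-,v^+)$, where $v^+=\max(v,0)$ and $v^-=\max(-v,0)$. By Theorem 1 of [9], a lottery that gives a prize of utility $v_i$ with degree $\delta_i$ has utility

$$\min_i\{\delta_i+v_i^+\}-\min_i\{\delta_i+v_i^-\}.\tag{1}$$

At least one of the two minima is zero. We use nothing else from [9].

## 3 Spohnian Games and Their Equilibria

A *game* has $N\ge2$ players. Player $p$ has a finite set $S_p$ of actions and a utility function $u_p:S_1\times\cdots\times S_N\to\mathbb Z\cup\{\pm\infty\}$. A *strategy* $x^p$ is a disbelief potential on $S_p$. It is *pure* if only one action has finite degree.

A profile $x=(x^1,\ldots,x^N)$ gives the outcome $s$ the degree $\sum_q x^q(s_q)$. We write $U_p(x)$ for the utility (1) of this lottery to player $p$. The profile is an *$r$-equilibrium* if $U_p(x')\le U_p(x)+r$ whenever $x'$ differs from $x$ only in the strategy of $p$. An *equilibrium* is a $0$-equilibrium.

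For existence statements, it is enough to treat finite utilities. Truncating all utilities to $[-K,K]$ truncates (1) to the same interval. So an $r$-equilibrium of the game truncated at $K$ is also one for every lower truncation. Take such profiles for an unbounded sequence of $K$, and a subsequence along which every degree converges in $[0,\infty]$. By continuity, the limit is an $r$-equilibrium of every truncation, and hence of the game. From now on utilities are finite, and $W$ denotes their largest absolute value.

Given a profile and an action $i\in S_p$, let

$$g_p(i)=\min_{s_{-p}}\Big\{\sum_{q\ne p}x^q(s_q)+u_p(i,s_{-p})^+\Big\},\tag{2}$$

where $s_{-p}$ ranges over the actions of the other players. Define $h_p(i)$ in the same way with $u_p^-$. Then $\min(g_p(i),h_p(i))=0$, and

$$U_p(x)=\min_i\{x^p(i)+g_p(i)\}-\min_i\{x^p(i)+h_p(i)\}.\tag{3}$$

Let $V_p$ be the first minimum in (3), and let $M_p=\max_i g_p(i)$. The *regret* of $p$ is the most that she can gain by changing her strategy.

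**Lemma 1** *Fix a profile and a player $p$.*

*(a) Some pure strategy is a best reply for $p$.*

*(b) If $V_p>0$ or $x^p\equiv0$, then the regret of $p$ is at most $M_p-V_p$.*

*(c) If $u_p\ge0$, then the regret of $p$ equals $M_p-V_p$.*

**Proof:** Any strategy vanishes at some action $i$, so its first minimum in (3) is at most $g_p(i)\le M_p$. If that minimum is positive, then $h_p(i)=0$ and the pure strategy $i$ does at least as well. If it is zero, a pure strategy minimizing $h_p$ does at least as well. This proves (a).

If $V_p>0$ or $x^p\equiv0$, no change of strategy can lower the second minimum in (3), and (b) follows. In (c), we have $h_p\equiv0$, and a pure strategy attains $M_p$. ∎

In particular, when utilities are non-negative, $x$ is an $r$-equilibrium if and only if

$$x^p(i)\ge M_p-g_p(i)-r\qquad\text{for all }p\text{ and }i.\tag{4}$$

In equilibrium, each action must be disbelieved at least to the degree by which it falls short of the best.

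### 3.1 Two Players

Let $A=u_1^+$ and $B=u_2^+$ be $m\times n$ matrices. Rows $i$ are the actions of player 1 and columns $j$ are those of player 2. A *schedule* consists of an integer $\lambda$, row times $\tau_i\in\mathbb Z$, and column times $\eta_j\in\mathbb Z\cup\{\infty\}$, such that the numbers $t_{ij}=\min(\tau_i,\eta_j)$ satisfy the following conditions.

**T1** For all $i$ and $j$, $t_{ij}\le A_{ij}$ and $t_{ij}\le B_{ij}+\lambda$.

**T2** For every row $i$, there is a column $j$ with $t_{ij}\ge A_{ij}$.

**T3** For every column $j$ with $\eta_j<\infty$, there is a row $i$ with $t_{ij}\ge B_{ij}+\lambda$.

The schedule is *complete* if every $\eta_j$ is finite.

One can picture rows and columns as two teams of duellists who leave the field at times $\tau_i$ and $\eta_j$. If both are still present, column $j$ hits row $i$ at time $A_{ij}$, and row $i$ hits column $j$ at time $B_{ij}+\lambda$. At each hit, one of the two must leave, and nobody may leave before being hit. We look for a head start $\lambda$ with which everybody gets hit.

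**Lemma 2** *Given a complete schedule, let $T=\max_{i,j}t_{ij}$. Then $x_i=(T-\tau_i)^+$ and $y_j=(T-\eta_j)^+$ form an equilibrium.*

**Proof:** Since $T=\min(\max_i\tau_i,\max_j\eta_j)$, both $x$ and $y$ are potentials. Also, $\max(x_i,y_j)=T-t_{ij}$.

By T1, $x_i+y_j+A_{ij}\ge T$ for all $i,j$, so $V_1\ge T$. By T2, each $i$ has a $j$ with $y_j+A_{ij}\le T$, so $M_1\le T$. If $T>0$, then $V_1>0$. If $T\le0$, then T2 gives $\tau_i\ge0\ge T$ for all $i$, so $x\equiv0$. In both cases, player 1 has no regret by Lemma 1(b).

The same argument applies to player 2, with T3 in place of T2, after subtracting $\lambda$ from all times. ∎

**Theorem 1** *Every two-player game has an equilibrium. For an $m\times n$ game with finite utilities, one can be found with $O(m^2n^2)$ additions, subtractions and comparisons of integers of absolute value $O(W)$.*

**Proof:** We construct a complete schedule. We start from the schedule with $\eta_j=\infty$, $\tau_i=\min_jA_{ij}$ and $\lambda=\max_{i,j}A_{ij}$.

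Call a column $j$ *loose* if $\tau_i=B_{ij}+\lambda<\eta_j$ for some $i$. Call a row $i$ *loose* if there is no $j$ with $\tau_i=A_{ij}<\eta_j$.

Suppose that the current schedule has a column $j^*$ with $\eta_{j^*}=\infty$. If some column $j$ with infinite time is loose, we *reset* its time to $\max_i\tau_i$. No $t_{ij}$ changes, and T3 holds for $j$.

Otherwise, all loose rows and columns have finite times. We select one with the latest time, preferring rows in a tie. There are three moves, and each yields a schedule.

(i) *A row $i$ is selected. Increase $\tau_i$ by one.* Conditions T2 and T3 persist. The number $t_{ij}$ changes only if $\tau_i<\eta_j$, and then T1 gives $\tau_i\le A_{ij}$ and $\tau_i\le B_{ij}+\lambda$. The first inequality is strict because $i$ is loose. The second is strict because otherwise $j$ would be a loose column with a later time. So T1 persists.

(ii) *A column $j$ is selected. Decrease $\eta_j$ by one.* Condition T1 persists. Rows with $\tau_i<\eta_j$ keep their values $t_{ij}$. They include the row that makes $j$ loose, so T3 persists. A row with $\tau_i\ge\eta_j$ is not loose, so it has a column $j'$ with $\tau_i=A_{ij'}<\eta_{j'}$. Since $j'\ne j$, T2 persists.

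(iii) *Nothing is loose. Decrease $\lambda$ and every finite $\eta_j$ by one.* Now $t_{ij}$ is unchanged if $\tau_i<\eta_j$, and drops by one otherwise. So T3 persists. Condition T2 persists because no row is loose, and T1 persists because no column is loose.

To bound the running time, consider the $4mn$ differences

$$\tau_i-A_{ij},\qquad \tau_i-B_{ij}-\lambda,\qquad A_{ij}-\eta_j,\qquad B_{ij}+\lambda-\eta_j.$$

A reset decreases none of them. A move adds one to some of the finite differences and leaves the rest unchanged. At least one of the increasing differences is negative before the move:

- in (i), the difference $\tau_i-A_{ij^*}$;
- in (ii), the difference $B_{ij}+\lambda-\eta_j$ for the row that makes $j$ loose;
- in (iii), any difference $\tau_i-B_{ij^*}-\lambda$.

If some increasing difference is zero, we make the move as stated, and that difference becomes positive. If none is zero, we make the move with a longer step, just enough to bring the first negative increasing difference to zero. Then the only changes of sign are from negative to zero. Conditions T1–T3 are built by conjunction and disjunction from weak inequalities between these differences and zero, so they still hold.

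Every move thus changes the sign of a difference, and each sign changes at most twice. Hence the schedule is complete after at most $8mn$ moves and $n$ resets, each taking $O(mn)$ operations. While the schedule is incomplete, T1–T3 give $0\le\tau_i\le W$, $\lambda\ge-W$ and $\eta_j\ge\lambda$. Also, $\lambda$ and the finite $\eta_j$ never exceed $W$. Lemma 2 finishes the proof. ∎

**Example:** The game

$$u_1=\begin{pmatrix}3&0\\1&2\end{pmatrix},\qquad u_2=\begin{pmatrix}0&2\\3&1\end{pmatrix}$$

has no pure equilibrium. The algorithm starts with $\tau=(0,1)$ and $\lambda=3$. One move of type (iii) lowers $\lambda$ to $0$, and two resets give $\eta=(1,1)$. The equilibrium is $x=(1,0)$, $y=(0,0)$. The second row is believed to degree 1, and neither column is believed. ∎

### 3.2 Three Players

Consider a round robin of rock-paper-scissors. Each of three players chooses one action in $\mathbb Z_3$ and uses it against both opponents. Action $i$ scores $0$ against $i+1$, scores $1$ against $i$, and scores $2$ against $i-1$. A player's utility is her total score, except that player 3 gets one extra point for playing rock. We call this game $\mathcal R$.

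**Theorem 2** *The game $\mathcal R$ has no equilibrium.*

**Proof:** Suppose that $(x,y,z)$ is an equilibrium. Let

$$X_i=\min(x_{i+1},\;x_i+1,\;x_{i-1}+2),$$

and define $Y$ and $Z$ likewise. Then $g_1=Y+Z$, $g_2=X+Z$ and $g_3=X+Y+e$, where $e$ is the unit vector of rock. We will not use the position of rock, so we may rotate the labels of the actions.

Notice that $X_{i-1}=0$ if and only if $x_i=0$. In that case, $i$ maximizes $g_1$ by (4). If $x\equiv0$, then $X=0$. Otherwise $x_a=0<x_{a+1}$ for some $a$, and

$$(X_a,X_{a+1},X_{a+2})=(1,\min(x_{a+2},2),0).\tag{5}$$

In particular, $X_0\ge X_1>0$ implies $X=(1,1,0)$ and $x_2=1$. The corresponding statements hold for $y$ and $z$.

First suppose that $z\equiv0$. Then $g_1=Y$, $g_2=X$, and $g_3$ is constant. We claim that $X=Y$. If $x\equiv0$, then $Y$ is constant and so $Y=0=X$. The case $y\equiv0$ is symmetric. Otherwise, rotate so that $X_0=1$ and $X_2=0$. Action 2 does not maximize $g_2$, so $Y_1>0$. Action 0 maximizes $g_1$, so $Y_0\ge Y_1$. Hence $Y=(1,1,0)$, and exchanging the two players gives $X=(1,1,0)$. This proves the claim. But $g_3=2X+e$ then has one odd entry and two even entries, a contradiction.

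Now suppose that $z\not\equiv0$, and rotate so that $Z=(1,\zeta,0)$. Then action 0 maximizes $g_3$, and

$$g_1=(Y_0+1,\;Y_1+\zeta,\;Y_2),\qquad g_2=(X_0+1,\;X_1+\zeta,\;X_2).$$

For a contradiction, it suffices to find an $i$ with $X_i+Y_i\ge X_0+Y_0+2$. Up to exchanging players 1 and 2, there are three cases.

(a) $X_1=Y_1=0$. Action 2 maximizes both $g_1$ and $g_2$, so $Y_2\ge Y_0+1$ and $X_2\ge X_0+1$. Take $i=2$.

(b) $X_1=0<Y_1$. Action 2 maximizes $g_1$, so $Y_2\ge1+\zeta$. Since $Y$ has a zero, $Y_0=0$. So action 1 maximizes $g_2$, which gives $\zeta\ge X_0+1$. Hence $Y_2\ge X_0+2$. Take $i=2$.

(c) $X_1,Y_1>0$. We show that $X_1>X_0$. By symmetry $Y_1>Y_0$, and we can take $i=1$. If $X_0\ge X_1$, then $X=(1,1,0)$ and $x_2=1$. So (4) gives $g_1(2)\ge g_1(0)-1$, that is, $Y_2\ge Y_0$. Since $Y$ has a zero, $Y_0=0$. Hence action 1 maximizes $g_2=(2,1+\zeta,0)$, and $\zeta\ge1$. But then $g_1(1)\ge2>g_1(0)$, although $x_0=0$. ∎

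Adding players with a single action gives a game without equilibrium for every $N\ge3$. Such games are also hard to recognize.

**Theorem 3** *Deciding whether a three-player game, given by its table of integer utilities, has an equilibrium is NP-complete. This holds even for utilities in $\{0,\ldots,8\}$.*

**Proof:** Replacing every degree above $W$ by $W+1$ changes none of $g_p$, $h_p$ and $U_p$. Together with Lemma 1(a), this puts the problem in NP.

Let $\Phi$ be a formula in conjunctive normal form. We may assume that it contains the clause $v\vee\neg v$ for each variable $v$. Every player has the three *old* actions of $\mathcal R$. Players 1 and 2 have a *new* action for each literal and each clause, and player 3 has one new action $\top$. The utilities are as follows.

- An old action earns 2 plus its utility in $\mathcal R$ if both opponents play old actions. Otherwise it earns 7.
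- The action $\top$ earns 7 if both opponents play new actions. Otherwise it earns 0.
- A literal $\ell$ earns 7 against $\top$ and a literal other than $\neg\ell$. Otherwise it earns 0.
- Against $\top$ and a literal, a clause earns 7 if it contains that literal and 8 if it does not. Otherwise it earns 1.

Given a satisfying assignment, give degree 0 to $\top$ and to the true literals, and degree $\infty$ to everything else. Then $M_p=V_p=7$ for all $p$, so this is an equilibrium.

Conversely, consider an equilibrium. Suppose that no new action has degree 0. Then the strategies restrict to potentials on the old actions. Utilities in $\mathcal R$ are at most 5, so on old actions $g_p$ equals 2 plus its value in $\mathcal R$. By (4), the restrictions form an equilibrium of $\mathcal R$, contrary to Theorem 2.

So some player $p$ gives degree 0 to a new action. Let $d$ and $d'$ be the least degrees that her two opponents give to old actions. Her new actions have $g_p\le1+\min(d,d')$ and her old actions have $g_p\ge\min(7,2+d+d')$. Therefore

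$$1+\min(d,d')\ge M_p\ge\min(7,2+d+d').$$

This forces $M_p\ge7$ and $d,d'\ge6$. Applying the same argument to the opponents, we see that every action of degree 0 is new and that $M_1,M_2\ge7$.

If player 1 gave degree 0 to a clause, every new action of player 2 would have $g_2\le1$, which is impossible. The same holds with the players exchanged. So the actions of degree 0 of players 1 and 2 form sets $L_1$ and $L_2$ of literals, and $M_1=M_2=7$.

Let $\ell\in L_1$. Since $g_1(\ell)=7$, every pair of opposing actions against which $\ell$ earns 0 has joint degree at least 7. Hence $\neg\ell\notin L_2$. Moreover, for a clause $C$, the pairs against which $C$ earns 1 contribute at least 8 to the minimum in (2). So $g_1(C)\le7$ forces $L_2$ to meet $C$. By symmetry, $L_1$ also meets every clause.

Finally, $L_2$ contains $v$ or $\neg v$ for each variable $v$, so $L_1$ cannot contain both. Thus $L_1$ is a satisfying assignment. ∎

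## 4 Integer vs. Real Degrees of Disbelief

A degree $k$ can be read as a probability of order $\epsilon^k$, and under this reading fractional degrees also make sense. We call a profile *real* if its degrees lie in $[0,\infty]$, with minimum 0 for each player. If rock is action 0, then $\mathcal R$ has the real equilibrium $x=y=(\frac12,0,\frac12)$, $z=(0,\frac12,0)$, since all three vectors $g_p$ are then constant.

With three players, halves are always enough. Doubling all numbers turns this into a statement about integer degrees.

**Theorem 4** *Every three-player game whose utilities are all even has an equilibrium.*

**Proof:** We first find a suitable real profile for the integer game $u/2$. Let $w_p=g_p-h_p$. For each positive integer $K$, Brouwer's theorem on the cube with sides $[0,2KW]$ gives a solution of

$$x^p(i)=K\big(\max_jw_p(j)-w_p(i)\big)\qquad\text{for all }p\text{ and }i.$$

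Each solution is a real profile. Let $x$ be a limit point of these profiles as $K\to\infty$. At $x$, every action of finite degree maximizes $w_p$. Put $\mu_p=|\max_jw_p(j)|$. According to the sign of this maximum, one of the following holds for $p$.

(I) $g_p(i)\le\mu_p$ for all $i$. Whenever $x^p(i)<\infty$, we have $g_p(i)=\mu_p$ and $h_p(i)=0$.

(II) $g_p(i)=0$ and $h_p(i)\ge\mu_p$ for all $i$. Whenever $x^p(i)<\infty$, we have $h_p(i)=\mu_p$.

By (3), either condition implies that $p$ has no regret.

Choose real numbers $\sigma_1,\sigma_2,\sigma_3$ with $\sigma_q+\sigma_{q'}=\mu_p$ whenever $\{p,q,q'\}=\{1,2,3\}$. The function $\rho(t)=\lfloor t\rfloor+\lceil t\rceil$ is odd and non-decreasing, and $\rho(t+c)=\rho(t)+2c$ for integers $c$. Set $\rho(\infty)=\infty$, and define

$$\hat x^p(i)=\rho(x^p(i)-\sigma_p)+\rho(\sigma_p),\qquad\hat\mu_p=\rho(\sigma_q)+\rho(\sigma_{q'}).$$

Each $\hat x^p$ is a disbelief potential that vanishes wherever $x^p$ does.

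For an integer $c$, the inequality $x^q(j)+x^{q'}(k)+c\ge\mu_p$ can be written as

$$x^q(j)-\sigma_q\ge-(x^{q'}(k)-\sigma_{q'})-c.$$

Applying $\rho$ gives $\hat x^q(j)+\hat x^{q'}(k)+2c\ge\hat\mu_p$. The same holds with $\le$, and infinite sums stay infinite. So every weak comparison of $g_p(i)$ or $h_p(i)$ with $\mu_p$ carries over to $\hat x$ and $\hat\mu_p$ in the game $u$. The equations $g_p(i)=0$ and $h_p(i)=0$ also carry over, because zeros are kept. Hence $\hat x$ satisfies (I) or (II) for every player. ∎

Let $r(N)$ be the least $r$ such that every $N$-player game has an $r$-equilibrium. This number measures the cost of using integer degrees.

**Theorem 5** *For $N\ge2$,*

$$\frac N2-O(N^{5/6})\le r(N)\le N-2.$$

*In particular, $r(2)=0$ and, by Theorem 2, $r(3)=1$.*

**Proof:** For the upper bound, Brouwer's theorem on the cube with sides $[0,W]$ gives a real profile with

$$x^p(i)=M_p-g_p(i)\qquad\text{for all }p\text{ and }i.\tag{6}$$

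Round every degree up, and mark the resulting quantities with a hat. Then $g_p\le\hat g_p<g_p+N-1$. Hence $\hat M_p\le\lceil M_p\rceil+N-2$ and $\hat V_p\ge\lceil M_p\rceil$. If $M_p>0$, then $\hat V_p>0$. If $M_p=0$, then $\hat x^p\equiv0$. By Lemma 1(b), the regret is at most $N-2$.

For the lower bound, let $N$ be large. We use three kinds of players. *Pointers* show positions on a circle, and *sensors* try to guess all these positions. *Relays* condense the guesses into one point, which leads the pointers to the positions that are guessed worst.

Put $m=\lfloor N^{1/6}\rfloor$, $K=\lfloor N/m\rfloor$, $n=N-2K$, $\alpha=m^{-2}$ and $\beta=\alpha K$. For $t\in\{0,\ldots,m-1\}^n$, let $E(t)$ be the $n\times m$ matrix with entries

$$E(t)_{qj}=\frac{(j-t_q)\bmod m}{m}=\frac{j-t_q}{m}+[j<t_q],\qquad0\le j<m,$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise. Let $C$ be the convex hull of these matrices, with the Euclidean norm. Its squared diameter is at most $nm$. Every row of every matrix in $C$ has mean $\theta=(m-1)/(2m)$. Let $\Gamma$ be a finite subset of $C$, to be chosen below. The players are as follows.

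- There are $n$ pointers. Pointer $q$ chooses $c^q\in\Gamma$, and thereby *shows* the first column $j_q(c^q)$ in which row $q$ of $c^q$ is largest.
- There are $K$ sensors. A sensor chooses $t$ and earns $\sum_q\big(t_q/m-[j_q(c^q)<t_q]\big)$.
- There are $K$ relays. A relay chooses $c\in\Gamma$ and earns $-\alpha\sum\|c-E(t)\|^2$, summed over the $K$ choices $t$ of the sensors.
- A pointer who chooses $c$ earns $-\beta\sum\|c-c'\|^2$, summed over the $K$ choices $c'$ of the relays.

Choose $\Gamma$ so dense that replacing any $c\in C$ by a nearest point of $\Gamma$ changes the last two expressions by at most 1. To obtain a game with non-negative integer utilities, add a large constant to all earnings and round down.

Let $x$ be an $r$-equilibrium of this game. Put $R=r+2$, and assume that $R\le N$, since otherwise we are done. Below we compute $g_p$ from the real earnings, without taking positive parts. Then (4) holds with $r+1$ in place of $r$. For relays and pointers, it also holds with $R$ in place of $r$ when $M_p$ is replaced by the maximum over all of $C$.

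*Sensors.* Let $k_q$ be the least position shown by an action of degree 0 of pointer $q$. All her other actions have degree at least 1, so

$$\min_{c\in\Gamma}\{x^q(c)-[j_q(c)<t_q]\}=-[k_q<t_q].$$

This is where we use integrality. Define the linear function $L(c)=\sum_qc_{qk_q}$. Every sensor $p$ has $g_p(t)=\sum_qk_q/m-L(E(t))$. Since $L(E(k))=0$, we get

$$x^p(t)\ge L(E(t))-R.\tag{7}$$

*Relays.* For every relay, $g$ is the restriction to $\Gamma$ of

$$H(c)=\sum_{\text{sensors }p}\min_t\{x^p(t)-\alpha\|c-E(t)\|^2\}.$$

The function $H(c)+\beta\|c\|^2$ is a sum of minima of affine functions, so it is concave. Therefore the maximizer $c^*$ of $H$ on $C$ satisfies $H(c)\le H(c^*)-\beta\|c-c^*\|^2$ for all $c\in C$. So every relay $p$ has

$$x^p(c)\ge\beta\|c-c^*\|^2-R.\tag{8}$$

We claim that $c^*$ lies in the closed convex set $C'=\{c\in C:L(c)\le R+\alpha nm\}$. For $c\in C$, each minimum in $H(c)$ is at most 0. It is therefore attained at some $t$ with $x^p(t)\le\alpha nm$, and then $E(t)\in C'$ by (7). If $c^*\notin C'$, its nearest point $c'$ in $C'$ is strictly closer than $c^*$ to every point of $C'$. Using the minimizers $t$ for $c'$, we get $H(c')>H(c^*)$, a contradiction.

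*Pointers.* For every pointer, $g$ is the restriction to $\Gamma$ of

$$J(c)=\sum_{\text{relays }p}\min_{c'\in\Gamma}\{x^p(c')-\beta\|c-c'\|^2\}.$$

As before, its maximizer $\bar c$ on $C$ satisfies $J(c)\le J(\bar c)-\beta K\|c-\bar c\|^2$. We have $J(\bar c)\le0$, and $J(c^*)\ge-KR$ by (8). Hence $\|c^*-\bar c\|\le\sqrt{R/\beta}$.

By (4), every action of degree 0 of a pointer lies within $\sqrt{R/(\beta K)}$ of $\bar c$. Pointer $q$ has such an action that shows $k_q$, and its entry $(q,k_q)$ is at least $\theta$. So $L(\bar c)\ge n\theta-n\sqrt{R/(\beta K)}$. Since $L$ has norm $\sqrt n$,

$$R+\frac nm\;\ge\;L(c^*)\;\ge\;n\theta-n\sqrt{\frac R{\beta K}}-\sqrt{\frac{nR}\beta}.$$

Here $n\theta=N/2-O(N^{5/6})$, $K=\Theta(N^{5/6})$ and $\beta=\Theta(N^{1/2})$. Since $R\le N$, the term $n/m$ and the last two terms are $O(N^{5/6})$. Thus $R\ge N/2-O(N^{5/6})$. ∎

## 5 Related Work

Games with possibilistic strategies are the closest well-studied setting. Ben Amor, Fargier and Sabbadin [4] show that ordinal games always have a possibilistic mixed equilibrium and that one can be computed in polynomial time. Their strategies are combined by a purely ordinal operation, whereas independent degrees of disbelief are added. Theorems 2 and 3 show that their conclusions do not extend to Spohn's calculus. Hosni and Marchioni [11] and Corsi, Hosni and Marchioni [8] study other integrals and other ways of combining possibilistic strategies.

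With a continuum of degrees, existence theorems follow from idempotent convexity, as shown by Briec and Horvath [5] and Radul [14]. The two uses of Brouwer's theorem in Section 4 are elementary versions of such arguments. Our contribution there is the passage to integers and the proof of its cost.

Allamigeon, Gaubert and Meunier [2] solve a tropical analogue of the complementarity problem for two-player games in polynomial time. With non-negative payoffs, a tropical player maximizes the dominant term of her gain. This corresponds to the negative half of the scale (1), where the strategy $x\equiv0$ is always a best reply in our sense. The difficulty in Theorem 1 comes from the positive half, where a player minimizes the dominant term of her loss.

For two players, equation (6) is the eigenvector equation of a mean-payoff game (see [1]). A quasipolynomial algorithm for such games has been announced [13], but we know of no polynomial one. Schedules avoid solving (6) by using the slack in (4). By comparison, the probabilistic two-player problem is PPAD-complete [6].

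Spohn [17] proposes a modification of the decision theory of [9]. Schipper [15] studies agreement and betting under a tropical expectation that agrees with (1) for non-negative utilities. He also reports a game theory with ranking functions, developed with Kern-Isberner in 2026. We know that work only from the brief mentions in [15]. We claim no priority for using ranking functions in games, and we cannot exclude overlap with that work, particularly in definitions and basic existence statements.

Three ideas in the proofs have classical sources. The literal and clause actions in Theorem 3 follow Conitzer and Sandholm [7]. The rounding in Theorem 4 rests on the familiar half-integrality of systems with two variables per inequality [10]. Linear growth of regret also occurs for pure equilibria of the Lipschitz games of Azrieli and Shmaya [3]. A lower bound for pure profiles does not suffice in Theorem 5, because a Spohnian player can give degree 0 to many actions at once. The relays and the quadratic utilities deal with this freedom.

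## 6 Summary and Conclusions

Qualitative linear utility supports an equilibrium theory for two players, and its equilibria are easy to compute. With three players, a parity obstruction destroys existence even in rock-paper-scissors, and existence becomes NP-complete. With many players, the regret forced by the integer scale grows linearly in their number.

We have not determined the constant in this growth, which lies asymptotically between $1/2$ and $1$. We also do not know whether Theorem 4 has an analogue for four or more players, with 2 replaced by a number that depends only on $N$.

## References

[1] M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation* 22, 2012.

[2] X. Allamigeon, S. Gaubert and F. Meunier. Tropical complementarity problems and Nash equilibria. *SIAM Journal on Discrete Mathematics* 37, 2023. arXiv:2012.05314.

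[3] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research* 38, 2013.

[4] N. Ben Amor, H. Fargier and R. Sabbadin. Equilibria in ordinal games: a framework based on possibility theory. *IJCAI*, 105–111, 2017.

[5] W. Briec and C. Horvath. Nash points, Ky Fan inequality and equilibria of abstract economies in Max-Plus and B-convexity. *Journal of Mathematical Analysis and Applications* 341, 2008.

[6] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56, 2009.

[7] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63, 2008.

[8] E. A. Corsi, H. Hosni and E. Marchioni. Some notes on possibilistic randomisation with t-norm based joint distributions in strategic-form games. *International Journal of Approximate Reasoning* 166, 2024.

[9] P. H. Giang and P. P. Shenoy. A qualitative linear utility theory for Spohn's theory of epistemic beliefs. *UAI*, 2000. arXiv:1301.3858.

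[10] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62, 1993.

[11] H. Hosni and E. Marchioni. Possibilistic randomisation in strategic-form games. *International Journal of Approximate Reasoning* 114, 204–225, 2019.

[12] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[13] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

[14] T. Radul. Equilibrium for max-plus payoff. arXiv:2603.05461, 2026.

[15] B. C. Schipper. Aumann meets Spohn in the tropics: agreement and speculation with ranking functions. arXiv:2612.31864, 2026.

[16] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*, Kluwer, 1988.

[17] W. Spohn. Rank-based decision theory and conditional deontic logic. *ISIPTA*, PMLR 290, 263–272, 2025.
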